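# Minimax-Optimal Bayesian Meta-Gradients through Preconditioned Implicit Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian meta-learning fits a prior by differentiating through task-level variational inference. Existing error bounds for the implicit meta-gradient require smooth losses, and they decay geometrically in the number of derivative evaluations. This work determines the optimal error for diagonal Gaussian priors and posteriors. The losses may be nonconvex and discontinuous. They only need finite variance under a nondegenerate variational posterior. If the training loss has standard deviation at most $S$, then $N$ exact gradients and Hessian-vector products give error of order $(CS^2/N)^{N/4}$ from a warm start, with linear memory. The constant $C$ is absolute, and the curvature affects only the starting radius and, logarithmically, the smallest admissible $N$. A lower bound of order $(cS^2/N)^{N/4}$ holds for every randomized algorithm. For a separated global minimizer, the warm start can itself be found with a number of queries independent of the dimension.

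## 1 Introduction

Meta-learning compensates for scarce data by extracting a prior from related tasks (Finn, Abbeel, and Levine 2017). Its Bayesian variants fit a variational posterior to each task, and then adjust the prior according to validation performance (Ravi and Beatson 2019). The expensive step is the meta-gradient, which passes through the task-level optimization.

Implicit differentiation computes the meta-gradient without storing the optimization trajectory (Pedregosa 2016; Rajeswaran et al. 2019). Zhang et al. (2023) extended it to Gaussian variational inference in their implicit Bayesian meta-learning (iBaML) method. Their main theorem bounds the meta-gradient error by $F'\epsilon+G'\delta'$, where $\epsilon$ is the task-level error and $\delta'$ is the error of conjugate gradients (CG). It assumes globally Lipschitz gradients and Hessians, and it does not quantify the work needed to make $\epsilon$ and $\delta'$ small.

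General bi-level theory quantifies this work through geometric rates (Grazzi et al. 2020; Ji and Liang 2021; Ehrhardt and Roberts 2023). With condition number $\kappa$, the best of these is $\exp(-\Theta(N/\sqrt\kappa))$ after $N$ queries. This is optimal for general smooth problems, because it is already optimal for quadratics (Nemirovski and Yudin 1983; Shamir 2026). Newton corrections replace $\epsilon$ by $\epsilon^2$, at the price of another linear solve (Ye et al. 2024; Dong et al. 2025). The binomial estimator of Zhang et al. (2026) converges super-exponentially in its truncation order, but its target is the gradient of a fixed unrolled trajectory. For Gaussian variational inference itself, recent work studies dimension dependence and acceleration under smoothness and log-concavity (Kim et al. 2025; Park, Jang, and Chen 2026).

Faster rates are known in other settings. CG is superlinear on compact perturbations of the identity (Winther 1980), with an explicit rate for Hilbert–Schmidt perturbations (Axelsson and Karátson 2002; Karátson 2005). Related structure underlies scalable solvers for Bayesian inverse problems (Bui-Thanh et al. 2013). Quasi-Newton methods have similar local rates when their initial matrix is accurate in Frobenius norm (Jin and Mokhtari 2023).

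We show that Gaussian variational inference has this structure for every loss of finite variance. There are three contributions.

i) The iBaML error bound holds locally with no smoothness assumption and no bounds on the prior variances. With a diagonal preconditioner, its CG term decays as $(CS^2/L)^{L/2}$ after $L$ steps (Theorem 1).

ii) The minimax error after $N$ queries is $(\Theta(S^2)/N)^{N/4}$ (Theorems 2 and 3). Accuracy $\varepsilon$ therefore costs $(4+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ queries, instead of order $\sqrt\kappa\log(1/\varepsilon)$.

iii) The same rate holds at the global minimizer of a nonconvex task-level problem, with no warm start and a dimension-free initial cost (Theorem 4).

## 2 Preliminaries and problem statement

This section fixes the bi-level problem and the cost model. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Powers and quotients of vectors are entrywise, and $\circ$ is the entrywise product.

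### 2.1 Bayesian meta-learning setup

The meta-gradient is a sum over tasks, so we fix one task. Its parameter $w\in\mathbb R^n$ has prior $p_\theta=\mathcal N(m_0,D_0)$, where $D_0=\operatorname{diag}(d_0)$ and $\theta=(m_0,d_0)$. The surrogate posterior is $q_v=\mathcal N(m,\operatorname{diag}(d))$, where $v=(m,d)$. For measurable losses $\ell^{\rm tr},\ell^{\rm val}$, typically negative log-likelihoods, and a weight $\lambda\ge0$, define

$$
\mathcal L^{\rm tr}(v)=\mathbb E_{q_v}\ell^{\rm tr},\qquad
\Phi(v)=\mathcal L^{\rm tr}(v)+\mathrm{KL}(q_v\|p_\theta),\qquad
\mathcal L^{\rm val}(v,\theta)=\mathbb E_{q_v}\ell^{\rm val}+\lambda\,\mathrm{KL}(q_v\|p_\theta).
$$

The choices $\lambda=0$ and $\lambda=1$ give the usual Jensen and variational meta-losses.

Let $\bar v=(\bar m,\bar d)$ be a nondegenerate local minimum of $\Phi$. By Lemma 1 of Zhang et al. (2023) and the chain rule, the meta-gradient $g=\nabla_\theta\mathcal L^{\rm val}(\bar v(\theta),\theta)$ is

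$$
g=G(\bar v)H(\bar v)^{-1}\nabla_1\mathcal L^{\rm val}(\bar v,\theta)+\nabla_2\mathcal L^{\rm val}(\bar v,\theta),\tag{1}
$$

where $\nabla_1,\nabla_2$ refer to the two arguments, and

$$
G(v)=\begin{bmatrix}D_0^{-1}&0\\-\operatorname{diag}(\nabla_m\mathcal L^{\rm tr}(v))D_0^{-1}&\frac12D_0^{-2}\end{bmatrix},
$$

$$
H(v)=\nabla^2\mathcal L^{\rm tr}(v)+\begin{bmatrix}D_0^{-1}&0\\0&\frac12\big(D_0^{-1}+2\operatorname{diag}(\nabla_d\mathcal L^{\rm tr}(v))\big)^2\end{bmatrix}.
$$

Given $\hat v\approx\bar v$ and $\hat u\approx H(\hat v)^{-1}\nabla_1\mathcal L^{\rm val}(\hat v,\theta)$, the iBaML estimator is

$$
\hat g=G(\hat v)\hat u+\nabla_2\mathcal L^{\rm val}(\hat v,\theta).\tag{2}
$$

### 2.2 Cost and accuracy of meta-gradients

A *query* returns either the pair $(\mathcal L^{\rm tr}(v),\nabla\mathcal L^{\rm tr}(v))$ or one Hessian-vector product $\nabla^2\mathcal L^{\rm tr}(v)p$. As in the analysis of Zhang et al. (2023), expectations are exact. We count the queries of both the task-level optimization and the linear solve. Our algorithm also uses one validation gradient, while our lower bound grants full knowledge of $\ell^{\rm val}$.

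Errors are measured in the Fisher metric. Let

$$
\Sigma(v)=\operatorname{diag}(\sqrt d,\ \sqrt2\,d),
$$

so that $\Sigma(v)^{-2}$ is the Fisher information of $q_v$. Write $\bar\Sigma=\Sigma(\bar v)$ and

$$
\|u\|_{\bar v}=\|\bar\Sigma^{-1}u\|,\qquad \|g\|_*=\|\Sigma(\theta)g\|.
$$

If the prior variances are at least $D_{\min}$, then $\|g\|\le\max\{D_{\min}^{-1/2},(\sqrt2D_{\min})^{-1}\}\|g\|_*$. Euclidean bounds thus follow from those below.

## 3 Preconditioned implicit Bayesian meta-learning

We first identify the structure created by Gaussian averaging and build an algorithm on it. We then bound the error from above and below. Proofs are in the Appendix.

### 3.1 Preconditioned implicit meta-gradients

In Fisher coordinates, the variance of a loss at a single point controls all nearby derivatives of its expectation.

**Lemma 1.** *Let $\ell$ have variance $s^2<\infty$ under $q_{\bar v}$, where $\bar v$ is any parameter, and let $f(z)=\mathbb E_{q_{\bar v+\bar\Sigma z}}\ell$. Then $f$ is real-analytic on $\|z\|<1/\sqrt2$, and for every $j\ge1$,*

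$$
\|\nabla^jf(z)\|_F\le\frac{2^{(j-1)/2}\,j!\,s}{(1-\sqrt2\|z\|)^{j+1}}.
$$

**Remark 1.** The Frobenius norm is essential here. Together with stationarity, it will show that $\Sigma(v)H(v)\Sigma(v)$ is within Frobenius distance $O(S)$ of the identity near $\bar v$, in every dimension. The matrix $H(v)$ has no such property. Even for zero loss its first block is $D_0^{-1}$, whose positive spectrum is arbitrary.

Accordingly, define $\mathrm{PCG}_L(v,c)=\Sigma(v)t_L$, where $t_L$ is the $L$-th CG iterate, started from zero, for

$$
\Sigma(v)H(v)\Sigma(v)\,t=\Sigma(v)c.
$$

Once $\nabla\mathcal L^{\rm tr}(v)$ is known, this costs $L$ queries. We use it both for the final linear system and inside an inexact Newton method (Dembo, Eisenstat, and Steihaug 1982).

> **Algorithm 1: Preconditioned implicit meta-gradient**
>
> **Inputs:** starting point $v^0$, budget $N$, and minimum CG length $L_0$.
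>
> 1. Set $K=\lfloor N/2-3L_0\log N\rfloor$ and $l_j=\frac K3(\frac23)^j$.
> 2. Set $J=\max\{j:l_j\ge L_0\}$, $J'=\lceil2\log_2L_0\rceil$, and $v=v^0$.
> 3. For $j=J+J',\dots,1,0$, set $L=\lceil l_{\min(j,J)}\rceil$ and update $v\leftarrow v-\mathrm{PCG}_L(v,\nabla\Phi(v))$.
> 4. Set $\hat v=v$ and $\hat u=\mathrm{PCG}_K(\hat v,\nabla_1\mathcal L^{\rm val}(\hat v,\theta))$.
>
> **Output:** $\hat g$ from (2).

The algorithm uses $O(n)$ memory and $O(n)$ additional arithmetic per query.

### 3.2 Theoretical analysis

The local results need two assumptions, both at the single point $\bar v$.

**Assumption 1.** $\nabla\Phi(\bar v)=0$ and $\bar\Sigma\,\nabla^2\Phi(\bar v)\,\bar\Sigma\succeq\sigma I$, where $0<\sigma\le1$.

**Assumption 2.** Under $q_{\bar v}$, the standard deviations satisfy $\operatorname{sd}(\ell^{\rm tr})\le S$ and $\operatorname{sd}(\ell^{\rm val})+\lambda S\le V$, where $S\ge1$ and $V>0$.

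**Remark 2.** The smoothness of $\mathcal L^{\rm tr}$ assumed by Zhang et al. (2023) forces $\ell^{\rm tr}$ to grow at most quadratically almost everywhere, as one sees by letting $d\to0$. Hence $S$ is finite in their setting. Their nonsingularity assumption gives Assumption 1 for some $\sigma$. The meta-loss enters our proofs only through Lemma 2(d), so any meta-loss satisfying their Lipschitz conditions is also covered, with a suitable $V$.

**Remark 3.** In general $S$ may grow with $n$, but in two common cases it does not. If $\ell^{\rm tr}$ takes values in $[0,B]$, its standard deviation $s$ is at most $B/2$. If $\ell^{\rm tr}$ is $\Lambda$-Lipschitz and the prior variances are at most $D_{\max}$, then the Gaussian Poincaré inequality and (7) below give $s^2\le\Lambda^2D_{\max}(1+\sqrt2s)$. Therefore $s\le\Lambda\sqrt{D_{\max}}+\sqrt2\Lambda^2D_{\max}$.

Throughout, set

$$
r=\frac{\sigma}{400S},\qquad a=1600S^2,\qquad L_0=4a\log(e/\sigma).
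$$

**Theorem 1 (Implicit meta-gradient error without smoothness).** *Under Assumptions 1–2, let*

$$
\epsilon=\|\hat v-\bar v\|_{\bar v}\le r,\qquad
\delta=\|\hat u-H(\hat v)^{-1}\nabla_1\mathcal L^{\rm val}(\hat v,\theta)\|_{\bar v}.
$$

*Then $H(\hat v)$ is positive definite, and*

$$
\|\hat g-g\|_*\le\frac{150S^2V}{\sigma^2}\,\epsilon+5S\delta.
$$

*If $\hat u=\mathrm{PCG}_L(\hat v,\nabla_1\mathcal L^{\rm val}(\hat v,\theta))$ with $L\ge L_0$, then*

$$
\|\hat g-g\|_*\le\frac{150S^2V}{\sigma^2}\,\epsilon+\frac{2SV}{\sigma}\Big(\frac aL\Big)^{L/2}.\tag{3}
$$

Algorithm 1 drives $\epsilon$ down at the same speed as the last term of (3), although the task-level problem is nonlinear. Call a budget $N\ge3$ *admissible* if $N\ge L_0\log^2N$.

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ with the following property. Under Assumptions 1–2, if $\|v^0-\bar v\|_{\bar v}\le r$ and $N$ is admissible, then Algorithm 1 makes at most $N$ queries and*

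$$
\|\hat g-g\|_*\le V\Big(\frac{CS^2}{N}\Big)^{N/4}.
$$

The algorithm spends half of its budget on the task-level problem and half on the final solve. One might hope to share queries between the two. The next result shows that this cannot improve the exponent.

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $S\ge1$, $V>0$, $0<\sigma\le1/2$, and let $N$ be admissible. For every randomized algorithm making at most $N$ queries, there are a task of dimension $22N$ satisfying Assumptions 1–2 and a starting point with $\|v^0-\bar v\|_{\bar v}\le r$ such that, with probability at least $1-e^{-N}$,*

$$
\|\hat g-g\|_*\ge V\Big(\frac{cS^2}{N}\Big)^{N/4}.
$$

*The task has a standard Gaussian prior and a convex quadratic training loss. The algorithm may have unlimited memory and full knowledge of $\ell^{\rm val}$.*

For fixed $S,V$ and $\sigma\le1/2$, the two theorems determine the number of queries needed for accuracy $\varepsilon$ in the worst case over dimensions:

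$$
N(\varepsilon)=(4+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).
$$

It remains to remove the warm start. The minimizer must then be identifiable from the objective.

**Assumption 3.** The loss $\ell^{\rm tr}$ is integrable under every $q_v$, and $\mathrm{KL}(q_{\bar v}\|p_\theta)\le B$. For some $\Delta>0$, we have $\Phi(v)\ge\Phi(\bar v)+\Delta$ whenever $\|v-\bar v\|_{\bar v}>r$.

For example, let $\ell^{\rm tr}$ take values in $[0,B]$, and let $\bar v$ be the unique global minimizer. The KL bound follows from $\Phi(\bar v)\le\Phi(\theta)$. Some $\Delta>0$ exists because $\Phi$ has compact sublevel sets.

**Theorem 4 (Global minimizer without a warm start).** *Under Assumptions 1–3, let $0<\alpha<1$. There is a number $N_1=N_1(S,\sigma,B,\Delta,\alpha)$, independent of the dimension, and a randomized procedure that uses $N_1$ queries and $O(n)$ memory to find $v^0$ with $\|v^0-\bar v\|_{\bar v}\le r$ with probability at least $1-\alpha$.*

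*Consequently, if $N\ge\max\{3,\,N_1\log N,\,2L_0\log^2N\}$, then $N$ queries in total give*

$$
\|\hat g-g\|_*\le V\Big(\frac{C'S^2}{N}\Big)^{N/4}
$$

*with probability at least $1-\alpha$, where $C'$ is absolute.*

**Remark 4.** The tasks in Theorem 3 satisfy Assumption 3 with $B=S^2$ and $\Delta=\sigma r^2/4$. The rate in Theorem 4 is therefore optimal as well. Our $N_1$ is doubly exponential in $B$, and we do not claim that this initial cost is optimal.

## 4 Conclusions

Gaussian averaging turns a variance bound on the loss into Frobenius bounds on all derivatives of its expectation. This removes the smoothness assumptions from the iBaML error bound and yields the minimax rate $(\Theta(S^2)/N)^{N/4}$, including at the global minimizer of a nonconvex task. The study is analytical, and its constants are large and unoptimized. It also assumes exact expectations. Monte Carlo queries add a sampling error that these bounds do not cover.

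## Appendix

### A.1 Proof of Lemma 1

After an affine change of $w$, assume $q_{\bar v}=\mathcal N(0,I)$. The point $z=(x,y)$ then represents $\mathcal N(x,\operatorname{diag}(1+\sqrt2y))$.

If $\|z\|<1/\sqrt2$, all variances lie in $(0,2)$. On a complex neighborhood of such a point, the density ratio to $\mathcal N(0,I)$ is bounded by a constant times $e^{t\|w\|^2}$ for some $t<1/4$. This bound is square-integrable. By Cauchy–Schwarz, $f$ is analytic and can be differentiated under the integral.

Let $c_\alpha$ be the coefficients of $\ell$ in the orthonormal Hermite basis, so that $\sum_{\alpha\ne0}c_\alpha^2=s^2$. The Hermite generating function and the heat equation give

$$
\partial_x^\alpha f(0)=\sqrt{\alpha!}\,c_\alpha,\qquad \partial_{y_i}f=2^{-1/2}\partial_{x_i}^2f.
$$

Summing over the derivatives $\partial_x^{\alpha-2\beta}\partial_y^\beta$ of order $k\ge1$, with their multiplicities, yields

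$$
\|\nabla^kf(0)\|_F^2
=k!\sum_{k\le|\alpha|\le2k}c_\alpha^2\sum_{\substack{2\beta\le\alpha\\|\beta|=|\alpha|-k}}\frac{\alpha!}{(\alpha-2\beta)!\,\beta!\,2^{|\beta|}}.
$$

Write $|\alpha|=k+t$, and take $k+t$ labeled points, of which $\alpha_i$ have color $i$. The inner sum counts the matchings made of $t$ monochromatic pairs. Each such matching leaves $k-t$ points unmatched. Pairing these in order with $k-t$ new points gives an injection into the perfect matchings of $2k$ points. The inner sum is therefore at most $(2k-1)!!$, and

$$
\|\nabla^kf(0)\|_F^2\le k!\,(2k-1)!!\,s^2=2^{-k}(2k)!\,s^2\le2^{k-1}(k!)^2s^2.
$$

Thus the Taylor series of $\nabla^jf$ converges along each ray for $\|z\|<1/\sqrt2$. By analyticity its sum is $\nabla^jf(z)$. Hence

$$
\|\nabla^jf(z)\|_F\le s\sum_{k\ge j}2^{(k-1)/2}\frac{k!}{(k-j)!}\|z\|^{k-j}
=\frac{2^{(j-1)/2}j!\,s}{(1-\sqrt2\|z\|)^{j+1}}.\qquad\blacksquare
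$$

### A.2 Proof of Theorem 1

Write $v=\bar v+\bar\Sigma z$ with $z=(x,y)$. Define $f(z)=\mathcal L^{\rm tr}(v)$, $\Psi(z)=\mathrm{KL}(q_v\|p_\theta)$, $\phi=f+\Psi$, and

$$
\tilde H(z)=\bar\Sigma H(v)\bar\Sigma,\qquad
\tilde G(z)=\Sigma(\theta)G(v)\bar\Sigma,
$$

$$
b(z)=\bar\Sigma\nabla_1\mathcal L^{\rm val}(v,\theta),\qquad
h(z)=\Sigma(\theta)\nabla_2\mathcal L^{\rm val}(v,\theta).
$$

Also let $R=\operatorname{diag}(\bar d/d_0)$ and $\mu=(\bar m-m_0)/\sqrt{d_0}$.

**Lemma 2.** *Under Assumptions 1–2, the following hold for $\epsilon=\|z\|\le r$.*

*(a) $\|R\|\le2.5S$, $\ \|\tilde G(z)\|\le5S$, and $\|\tilde G(z)-\tilde G(0)\|\le5S\epsilon$.*

*(b) $\|\tilde H(z)-\tilde H(0)\|_F\le22S\epsilon$, $\ \tilde H(z)\succeq0.9\sigma I$, and $\|\tilde H(z)-I\|_F\le4.3S$.*

*(c) $\frac\sigma2I\preceq\nabla^2\phi(z)\preceq6SI$ and $\|\nabla\phi(z)-\tilde H(z)z\|\le30S\epsilon^2$.*

*(d) $\|b(0)\|\le V$, $\ \|b(z)-b(0)\|\le3V\epsilon$, and $\|h(z)-h(0)\|\le5V\epsilon$.*

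*Proof.* Since $r\le1/400$, Lemma 1 gives

$$
\|\nabla f(0)\|\le S,\quad\|\nabla^2f(0)\|_F\le2\sqrt2S,\quad\|\nabla^2f(z)\|_F\le3S,\quad\|\nabla^3f(z)\|_F\le13S.\tag{4}
$$

The Gaussian KL formula gives

$$
\nabla_x\Psi=R^{1/2}\mu+Rx,\quad
\nabla_y\Psi=\frac{R\mathbf 1-(1+\sqrt2y)^{-1}}{\sqrt2},\quad
\nabla^2\Psi=\begin{bmatrix}R&0\\0&\operatorname{diag}(1+\sqrt2y)^{-2}\end{bmatrix}.\tag{5}
$$

Substituting into the definitions of $G$ and $H$ gives

$$
\tilde G(z)=\begin{bmatrix}R^{1/2}&0\\-\sqrt2\operatorname{diag}(\nabla_xf(z))&R\end{bmatrix},\quad
\tilde H(z)=\nabla^2f(z)+\begin{bmatrix}R&0\\0&\big(R+\sqrt2\operatorname{diag}(\nabla_yf(z))\big)^2\end{bmatrix}.\tag{6}
$$

Stationarity at $z=0$ reads

$$
R^{1/2}\mu=-\nabla_xf(0),\qquad R=I-\sqrt2\operatorname{diag}(\nabla_yf(0)).\tag{7}
$$

In particular, $\|R-I\|_F\le\sqrt2S$ and $\tilde H(0)=\nabla^2\phi(0)\succeq\sigma I$.

(a) We have $\|R\|\le1+\sqrt2S\le2.5S$, so $\|\tilde G(0)\|\le2.5S+\sqrt2S\le4S$. By (4), $\|\tilde G(z)-\tilde G(0)\|\le3\sqrt2S\epsilon$.

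(b) Let $\eta=\sqrt2(\nabla_yf(z)-\nabla_yf(0))$, so that $\|\eta\|\le3\sqrt2S\epsilon\le0.011$. By (7), the last diagonal block in (6) is $\operatorname{diag}(1+\eta)^2$. Hence

$$
\|\tilde H(z)-\tilde H(0)\|_F\le13S\epsilon+\|2\eta+\eta^2\|\le22S\epsilon\le0.055\sigma.
$$

The other two claims follow from $\tilde H(0)\succeq\sigma I$ and $\|\tilde H(0)-I\|_F\le2\sqrt2S+\sqrt2S$.

(c) By (4) and (5), $\|\nabla^2\phi(z)-\tilde H(0)\|\le13S\epsilon+3\epsilon\le16S\epsilon$. This gives the eigenvalue bounds. Integrating along the segment gives $\|\nabla\phi(z)-\tilde H(0)z\|\le8S\epsilon^2$. Now apply (b).

(d) We have $\|\nabla\Psi(0)\|=\|\nabla f(0)\|\le S$ and $\|\nabla^2\Psi(z)\|\le2.5S$. Together with Lemma 1 for $\ell^{\rm val}$, these prove the claims on $b$. Differentiating the KL divergence in $\theta$ gives

$$
h(z)=\lambda\begin{bmatrix}-(\mu+R^{1/2}x)\\ 2^{-1/2}\big(\mathbf 1-R(\mathbf 1+\sqrt2y)-(\mu+R^{1/2}x)^2\big)\end{bmatrix}.
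$$

By (7),

$$
h(z)-h(0)=-\lambda\big(\tilde G(0)z+(0,\,Rx^2/\sqrt2)\big).
$$

Its norm is at most $5\lambda S\epsilon\le5V\epsilon$. $\blacksquare$

The next lemma follows the argument of Winther (1980) and Axelsson and Karátson (2002). We count the small eigenvalues separately to keep $\sigma$ out of the rate.

**Lemma 3.** *Let $\|v-\bar v\|_{\bar v}\le r$, $L\ge L_0$, and $u=H(v)^{-1}c$. Then*

$$
\|\mathrm{PCG}_L(v,c)-u\|_{\bar v}\le\tfrac14(a/L)^{L/2}\|u\|_{\bar v}.
$$

*Proof.* The diagonal matrix $T=\bar\Sigma^{-1}\Sigma(v)$ satisfies $\|T-I\|_F\le2r\le0.005$. CG runs on $M=T\tilde H(z)T$. By Lemma 2(b), $M\succeq\frac\sigma2I$ and $\|M-I\|_F\le5S$.

If $L\ge2n$, CG is exact. Otherwise, order the eigenvalues $\lambda_i$ of $M$ by decreasing $|\lambda_i-1|$. The relative CG error in the $M$-norm is at most $\max_j|P(\lambda_j)|$, for any polynomial $P$ of degree at most $L$ with $P(0)=1$.

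Take $P(t)=\prod_{i\le L}(1-t/\lambda_i)$. It vanishes at $\lambda_1,\dots,\lambda_L$. For $j>L$,

$$
|P(\lambda_j)|\le\prod_{i\le L}\frac{2|\lambda_i-1|}{\lambda_i}.
$$

The AM–GM inequality gives $\prod_{i\le L}|\lambda_i-1|\le(5S/\sqrt L)^L$. At most $100S^2$ eigenvalues lie below $1/2$, so $\prod_{i\le L}\lambda_i^{-1}\le2^L\sigma^{-100S^2}$.

The $M$-norm of $t$ equals the $\tilde H(z)$-norm of $Tt$, and $\tilde H(z)$ has condition number at most $6S/\sigma$. The relative error in $\|\cdot\|_{\bar v}$ is therefore at most

$$
\sqrt{6S/\sigma}\;\sigma^{-100S^2}\,(20S/\sqrt L)^L.
$$

For $L\ge L_0$, we have $\sqrt{6S/\sigma}\,\sigma^{-100S^2}\le2^L/4$, which proves the claim. $\blacksquare$

*Proof of Theorem 1.* Let $z=\bar\Sigma^{-1}(\hat v-\bar v)$ and $u(z)=\tilde H(z)^{-1}b(z)$. Lemma 2 gives positive definiteness, $\|u(0)\|\le V/\sigma$, and $\|u(z)\|\le1.2V/\sigma$. Moreover,

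$$
u(z)-u(0)=\tilde H(z)^{-1}\big[b(z)-b(0)-(\tilde H(z)-\tilde H(0))u(0)\big],
$$

so $\|u(z)-u(0)\|\le28SV\epsilon/\sigma^2$. By (1) and (2),

$$
\begin{aligned}
\Sigma(\theta)(\hat g-g)={}&\tilde G(z)\big(\bar\Sigma^{-1}\hat u-u(z)\big)+\tilde G(z)\big(u(z)-u(0)\big)\\
&+\big(\tilde G(z)-\tilde G(0)\big)u(0)+\big(h(z)-h(0)\big).
\end{aligned}
$$

The four terms have norms at most $5S\delta$, $140S^2V\epsilon/\sigma^2$, $5SV\epsilon/\sigma$, and $5V\epsilon$. This proves the first bound. For the preconditioned solve, Lemma 3 gives $\delta\le0.3(V/\sigma)(a/L)^{L/2}$, which proves (3). $\blacksquare$

### A.3 Proof of Theorem 2

**Query count.** Admissibility and $L_0\ge6400$ imply $\log N\ge13$. It follows that $K\ge N/4\ge3L_0$, so $J$ is well defined and $L_0\le l_J<1.5L_0$.

Each Newton step uses one gradient in addition to its CG queries. Since $\sum_{j\ge0}l_j=K$, the total number of queries is at most

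$$
J'(1.5L_0+2)+\big(K+2(J+1)\big)+(K+1)\le2K+6L_0\log N\le N.
$$

Here we used $J'\le3\log N+1$ and $J+1\le2.5\log N$.

**One step.** Let $\psi(l)=\frac l2\log(l/a)$, which is increasing for $l\ge a$. Suppose the current iterate has $\epsilon=\|z\|\le r$, and let $p=\tilde H(z)^{-1}\nabla\phi(z)$. Lemma 2 gives

$$
\|z-p\|\le\frac{30S\epsilon^2}{0.9\sigma}=\frac{\epsilon^2}{12r},\qquad\|p\|\le\frac{13}{12}\epsilon.
$$

By Lemma 3, a step with $\lceil l\rceil$ CG iterations, where $l\ge L_0$, produces the error

$$
\epsilon^+\le\frac{\epsilon^2}{12r}+\frac13e^{-\psi(l)}\epsilon.
$$

Write $\epsilon=4re^{-t}$ and $\epsilon^+=4re^{-t^+}$. Then

$$
t^+\ge t+\min\{t,\psi(l)\}.\tag{8}
$$

Initially $t\ge\log4>1$, so all iterates stay in the ball.

**All steps.** By (8), $t$ at least doubles until it reaches $\psi(l_J)$. Since $\psi(l_J)\le L_0^2\le2^{J'}$, we have $t\ge\psi(l_J)$ after the first $J'$ steps.

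For $l\ge4a$ we have $\psi(1.5l)\le2\psi(l)$. Induction with (8) now shows that step $j\le J$ starts with $t\ge\psi(l_j)$ and increases $t$ by at least $\psi(l_j)$. Also,

$$
\sum_{j\le J}l_j=K-2l_J\ge K-3L_0,\qquad
\sum_{j\ge0}l_j\log\frac K{l_j}=K\log\frac{27}4\le2K.
$$

The final value of $t$ is therefore at least

$$
\sum_{j\le J}\psi(l_j)\ge t_*:=\frac{K-3L_0}{2}\log\frac Ka-K.
$$

Since $t_*\le\psi(K)$, inequality (3) gives $\|\hat g-g\|_*\le(4SV/\sigma)e^{-t_*}$.

Finally, $K-3L_0\ge N/2-4L_0\log N$ and $N/4\le K\le N/2$. Hence

$$
t_*\ge\frac N4\log\frac N{4a}-2L_0\log^2N-\frac N2\ge\frac N4\log\frac N{4a}-\frac{5N}2.
$$

Because $4S/\sigma\le e^{N/2}$, the error is at most $V(4e^{12}a/N)^{N/4}$. $\blacksquare$

### A.4 Proof of Theorem 3

We encode two linear systems with the same matrix in one meta-gradient. As in Simchowitz, El Alaoui, and Recht (2018) and Braverman et al. (2020), we condition a random matrix on adaptive queries.

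There is an additional difficulty here. Derivatives in the variances reveal the whole diagonal of a quadratic loss. We therefore fix the diagonal, which destroys rotational invariance.

In this section $n=11N$, and the task has dimension $2n$. Let $W$ be a symmetric $n\times n$ matrix with zero diagonal and independent $\mathcal N(0,1)$ entries above the diagonal.

**Lemma 4.** *Let $N\ge22$, $0<\varrho\le1/12$, $M=I+\varrho W/\sqrt n$, and $E=[e_1,e_2]$. Suppose a randomized algorithm computes $N$ adaptive products with $W$ and returns $\hat X\in\mathbb R^{n\times2}$. With probability at least $1-e^{-N}$, both*

$$
\|W\|\le3\sqrt n\qquad\text{and}\qquad\|\hat X-M^{-1}E\|_F\ge(\varrho/40)^{N/2+1}.
$$

*Proof.* Condition on the algorithm's random seed, and append the columns of $\hat X$ as two further queries. By orthogonalizing, and replacing redundant queries, we may assume that the queries $p_1,\dots,p_{N+2}$ are orthonormal. Let $U_k=[p_1,\dots,p_k]$, and let $\mathcal U_k$ be its range.

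**Step 1: the norm of $W$.** A Gaussian orthogonal ensemble matrix with off-diagonal variance one has expected largest eigenvalue at most $2\sqrt n$ (Davidson and Szarek 2001). Averaging out its diagonal and applying Jensen's inequality gives the same bound for $W$. The largest eigenvalue is $\sqrt2$-Lipschitz in the independent entries. By Gaussian concentration and symmetry, the event $\Omega=\{\|W\|\le3\sqrt n\}$ has probability at least $1-2e^{-n/4}$. On $\Omega$ we have $\frac34I\preceq M\preceq\frac54I$.

**Step 2: each response contains fresh randomness.** Fix $0\le k\le N+1$ and put $p=p_{k+1}$. Let $\mathcal F_k$ be generated by $Wp_1,\dots,Wp_k$ and $p^\top Wp$. Let $\xi,\zeta$ be $\mathcal F_k$-measurable vectors, and let $\Pi$ project onto $(\mathcal U_{k+1}+\operatorname{span}\xi)^\perp$. We claim that

$$
\Pr\big(\|\Pi Wp-\zeta\|\le\sqrt n/10\mid\mathcal F_k\big)\le e^{-n/3}.\tag{9}
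$$

The matrix $W$ is a standard Gaussian vector in the space of zero-diagonal symmetric matrices, with squared norm $\frac12\|\cdot\|_F^2$. Condition successively on the linear observations. Given $\mathcal F_k$, the matrix $W$ is a known matrix plus a standard Gaussian vector in

$$
\mathcal Z=\{Z=Z^\top:\operatorname{diag}Z=0,\ ZU_k=0,\ p^\top Zp=0\}.
$$

Let $P$ project onto $\mathcal U_{k+1}^\perp$, and let $\bar P=I-P$. By the Schur product theorem,

$$
P\circ P=I-2\operatorname{diag}(\bar P_{ii})+\bar P\circ\bar P\succeq I-2\operatorname{diag}(\bar P_{ii}).
$$

Since $\operatorname{tr}\bar P=k+1$, at most $4(k+1)$ entries $\bar P_{ii}$ exceed $1/4$. Hence the span $\mathcal E$ of the eigenvectors of $P\circ P$ with eigenvalue at least $1/2$ has codimension at most $4(k+1)$. The space

$$
\mathcal V=\{u\in\operatorname{range}\Pi:\ p\circ u\in\mathcal E\}
$$

thus has dimension at least $n-5k-6\ge n/2$.

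For $u\in\mathcal V$, choose $y\in\mathcal E$ with $(P\circ P)y=2p\circ u$, and set

$$
Z_u=pu^\top+up^\top-P\operatorname{diag}(y)P.
$$

Then $Z_u\in\mathcal Z$ and $Z_up=u$. Moreover,

$$
\|Z_u\|_F^2=2\|u\|^2+y^\top(P\circ P)y\le2\|u\|^2+2\|2p\circ u\|^2\le10\|u\|^2.
$$

Testing the functional $Z\mapsto u^\top Zp$ on $Z_u$ shows that $\operatorname{Var}(u^\top Wp\mid\mathcal F_k)\ge\|u\|^2/5$. So the projection of $Wp$ on $\mathcal V$ is conditionally Gaussian, with covariance at least $I/5$ on $\mathcal V$. Whatever its mean,

$$
\mathbb E\big[e^{-20\|\Pi Wp-\zeta\|^2}\mid\mathcal F_k\big]\le(1+40/5)^{-n/4}.
$$

Markov's inequality proves (9), since $e^{n/5}9^{-n/4}\le e^{-n/3}$.

**Step 3: one query shrinks the residual area by a bounded factor.** Define

$$
M_k=M-MU_k(U_k^\top MU_k)^{-1}U_k^\top M,\qquad
E_k=E-MU_k(U_k^\top MU_k)^{-1}U_k^\top E.
$$

The first $k$ responses determine $E_k$. On $\Omega$ we have $0\preceq M_k\preceq M$, $M_kU_k=0$, and $E_k=M_kM^{-1}E$. In particular, the columns of $E_k$ are orthogonal to $\mathcal U_k$. Let $A_k=\det(E_k^\top E_k)^{1/2}$ be the area they span, so that $A_0=1$.

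With $p=p_{k+1}$, on $\Omega$,

$$
\pi:=p^\top M_kp=\min_{u\in\mathcal U_k}(p+u)^\top M(p+u)\in[\tfrac34,\tfrac54].
$$

Write $M_kp/\pi=p+s$. Then $s\perp\mathcal U_{k+1}$ and $\|s\|\le2$. The Schur complement recursion $M_{k+1}=M_k-M_kpp^\top M_k/\pi$ gives

$$
E_{k+1}=E_k-(p+s)p^\top E_k.
$$

Multiply both sides on the right by an $\mathcal F_k$-measurable rotation, chosen so that $E_k$ becomes $[\xi_1,\xi_2]$ with $p^\top\xi_1=0$. Areas are unchanged. Put $t=p^\top\xi_2$, and let $\Pi$ project onto $(\mathcal U_{k+1}+\operatorname{span}\xi_1)^\perp$. Then

$$
A_k=\|\xi_1\|\sqrt{t^2+\|\Pi\xi_2\|^2},\qquad A_{k+1}=\|\xi_1\|\,Y,\qquad Y:=\|\Pi\xi_2-t\Pi s\|.
$$

If $t=0$, the two areas are equal. Otherwise, note that $\pi$ and $M_kp-\varrho Wp/\sqrt n$ are $\mathcal F_k$-measurable. Thus

$$
Y=\frac{|t|\varrho}{\pi\sqrt n}\,\|\Pi Wp-\zeta\|
$$

for an $\mathcal F_k$-measurable $\zeta$. Set $\xi_1$ or $\zeta$ to zero wherever its formula is undefined. This lets us apply (9) without conditioning on $\Omega$.

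On $\Omega$, and outside the event in (9), we obtain $|t|\le12.5Y/\varrho$. Also $\|\Pi\xi_2\|\le Y+2|t|$. Hence

$$
\sqrt{t^2+\|\Pi\xi_2\|^2}\le Y+3|t|\le40Y/\varrho,
$$

which gives $A_{k+1}\ge(\varrho/40)A_k$.

**Step 4: conclusion.** The excluded events have total probability at most $2e^{-n/4}+(N+2)e^{-n/3}\le e^{-N}$. Outside them, $A_{N+2}\ge(\varrho/40)^{N+2}$.

The columns of $\hat X$ lie in $\mathcal U_{N+2}$, so $E_{N+2}=M_{N+2}(M^{-1}E-\hat X)$. Therefore

$$
\|\hat X-M^{-1}E\|_F\ge\tfrac45\|E_{N+2}\|_F\ge\tfrac45\sqrt{2A_{N+2}}\ge(\varrho/40)^{N/2+1}.\qquad\blacksquare
$$

*Proof of Theorem 3.* Set

$$
\gamma=\frac S{2\sqrt n}\le1,\qquad\beta=\frac r2,\qquad\omega=\frac V{\sqrt{n+2}},\qquad Q=\gamma\Big(I+\frac W{6\sqrt n}\Big).
$$

Take $w=(w_1,w_2)\in\mathbb R^n\times\mathbb R^n$, a standard Gaussian prior, $\lambda=0$, and

$$
\ell^{\rm tr}(w)=\tfrac12w_1^\top Qw_1-\beta e_1^\top w_1,\qquad
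\ell^{\rm val}(w)=\omega\,w_1^\top(e_2+w_2).
$$

Since $W$ has zero diagonal,

$$
\mathcal L^{\rm tr}(v)=\tfrac12m_1^\top Qm_1-\beta e_1^\top m_1+\tfrac\gamma2\mathbf 1^\top d_1.
$$

Each query can therefore be answered with one product with $W$. Also, $I+Q=(1+\gamma)M$, where $M$ is as in Lemma 4 with $\varrho=\gamma/(6(1+\gamma))\in[\gamma/12,1/12]$.

We check the assumptions on $\Omega$. There $\frac\gamma2I\preceq Q\preceq\frac{3\gamma}2I$, so $\Phi$ is strictly convex. Its minimizer is

$$
\bar m_1=\beta(I+Q)^{-1}e_1,\qquad\bar m_2=0,\qquad\bar d_1=\frac{\mathbf 1}{1+\gamma},\qquad\bar d_2=\mathbf 1.
$$

The matrix $\bar\Sigma\nabla^2\Phi(\bar v)\bar\Sigma$ is block diagonal, with blocks $M$ and $I$. Hence Assumption 1 holds. Since $Q\bar m_1-\beta e_1=-\bar m_1$ and $\|\bar m_1\|\le\beta$,

$$
\operatorname{Var}(\ell^{\rm tr})\le\beta^2+\tfrac12\|Q\|_F^2\le\beta^2+\tfrac9{32}S^2\le S^2,\qquad
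\operatorname{Var}(\ell^{\rm val})\le\omega^2(n+2)=V^2.
$$

Hence Assumption 2 holds. The starting point $v^0=(0,\bar d)$ does not depend on $W$, and $\|v^0-\bar v\|_{\bar v}\le\sqrt2\beta\le r$.

By (1), the part of $g$ corresponding to the prior mean is

$$
\frac\omega{1+\gamma}\big(M^{-1}e_2,\ \beta M^{-1}e_1\big).
$$

Rescaling the same part of $\hat g$ gives an estimate of $M^{-1}E$. By Lemma 4, with probability at least $1-e^{-N}$, the event $\Omega$ holds and

$$
\|\hat g-g\|_*\ge\frac{\omega\beta}2\Big(\frac S{960\sqrt{11N}}\Big)^{N/2+1}
\ge Ve^{-N}\Big(\frac S{960\sqrt{11N}}\Big)^{N/2}.
$$

The last step uses $N\ge6400\log(e/\sigma)$. The right side equals $V(cS^2/N)^{N/4}$ for an absolute $c$. Averaging over $W$ yields a fixed matrix in $\Omega$ for which this bound holds with probability at least $1-e^{-N}$ over the seed. $\blacksquare$

To verify Remark 4, note that $\mathrm{KL}(q_{\bar v}\|p_\theta)\le\beta^2/2+n\gamma^2/4\le S^2$. Lemma 2(c) gives $\Phi-\Phi(\bar v)\ge\sigma r^2/4$ on the sphere of radius $r$. Convexity extends this to its exterior.

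### A.5 Proof of Theorem 4

The proof combines Maurey's sampling argument (Pisier 1981) with a change of measure. Random gradients of a Gaussian smoothing were used for dimension-free property testing by De, Mossel, and Neeman (2019).

After an affine change of $w$, assume $p_\theta=\mathcal N(0,I)$. Set

$$
\tau=\tfrac12e^{-2B-1},\qquad
\zeta=\frac\tau{10S}\min\Big\{r,\sqrt{\frac\Delta{4S}}\Big\},\qquad
k=\Big\lceil\frac{2S^2}{\tau^2\zeta^2}\Big\rceil.
$$

**The procedure.** Let $\Gamma(\xi)=\nabla\mathcal L^{\rm tr}(\xi,\tau\mathbf 1)$. One trial draws $\xi_1,\dots,\xi_k$ independently from $\nu_0=\mathcal N(0,(1-\tau)I)$ and forms

$$
\hat\Gamma=(\hat\Gamma_m,\hat\Gamma_d)=\frac1k\sum_{i=1}^k\Gamma(\xi_i),\qquad
m=-\hat\Gamma_m,\qquad d=(\mathbf 1+2\hat\Gamma_d)^{-1}.\tag{10}
$$

If all entries of $\mathbf 1+2\hat\Gamma_d$ are positive, the trial evaluates $\Phi(m,d)$. Otherwise it is discarded. Run $\lceil4e^{8Bk}\log(1/\alpha)\rceil$ trials and return the candidate with the smallest $\Phi$, or the prior if there is no candidate. This takes $O(n)$ memory and at most

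$$
N_1=(k+1)\lceil4e^{8Bk}\log(1/\alpha)\rceil
$$

queries.

**One accurate trial suffices.** Let $\eta=\hat\Gamma-\nabla\mathcal L^{\rm tr}(\bar v)$, and call a trial *accurate* if $\|\eta\|\le\zeta$. By stationarity, (10) returns $\bar v$ when $\eta=0$.

Let $\chi(t)=t-1-\log t$. The KL bound gives $\chi(\bar d_i)\le2B$, and hence $\bar d_i\ge2\tau$. Lemma 2(a) gives $\bar d_i\le2.5S$. In an accurate trial,

$$
\frac{|m_i-\bar m_i|}{\sqrt{\bar d_i}}\le\frac{|\eta_{m,i}|}\tau,\qquad
\Big|\frac{\bar d_i}{d_i}-1\Big|=2\bar d_i|\eta_{d,i}|\le5S|\eta_{d,i}|\le\frac12.
$$

Thus $d_i>0$ and $|d_i/\bar d_i-1|\le10S|\eta_{d,i}|$. The candidate satisfies

$$
\|v-\bar v\|_{\bar v}\le\frac{10S\zeta}\tau=\min\Big\{r,\sqrt{\frac\Delta{4S}}\Big\}.
$$

By Lemma 2(c), $\Phi(v)\le\Phi(\bar v)+3\Delta/4$. The returned candidate has no larger objective, so Assumption 3 places it within distance $r$ of $\bar v$.

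**Accurate trials are likely under an ideal law.** Let $\bar\nu=\mathcal N(\bar m,\operatorname{diag}(\bar d-\tau\mathbf 1))$. If $\xi\sim\bar\nu$ and $w\mid\xi\sim\mathcal N(\xi,\tau I)$, then $w\sim q_{\bar v}$.

Let $s(\xi)^2$ be the variance of $\ell^{\rm tr}$ under $\mathcal N(\xi,\tau I)$. It is finite for every $\xi$, because this Gaussian has a bounded density ratio to $q_{\bar v}$. The law of total variance gives $\mathbb E_{\bar\nu}s(\xi)^2\le S^2$. Lemma 1, centered at $(\xi,\tau\mathbf 1)$, gives $\|\Gamma(\xi)\|\le s(\xi)/\tau$.

For all small $u$, Gaussian convolution gives

$$
\mathcal L^{\rm tr}(\bar v+u)=\mathbb E_{\bar\nu}\,\mathcal L^{\rm tr}\big((\xi,\tau\mathbf 1)+u\big).
$$

Lemma 1 bounds the gradient of the integrand by a constant times $s(\xi)/\tau$, uniformly for small $u$. We may therefore differentiate under the expectation, obtaining $\mathbb E_{\bar\nu}\Gamma=\nabla\mathcal L^{\rm tr}(\bar v)$.

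If the $\xi_i$ were drawn from $\bar\nu$, we would have $\mathbb E\|\eta\|^2\le S^2/(\tau^2k)\le\zeta^2/2$. A trial would then be accurate with probability $\bar\pi\ge1/2$.

**Change of measure.** The functions $\chi(t)$ and $\chi\big(\frac{t-\tau}{1-\tau}\big)$ vanish at $t=1$, as do their first derivatives. Their second derivatives are $t^{-2}$ and $(t-\tau)^{-2}$. So the second function is at most $4\chi(t)$ for $t\ge2\tau$. Consequently,

$$
\mathrm{KL}(\bar\nu\|\nu_0)=\frac{\|\bar m\|^2}{2(1-\tau)}+\frac12\sum_i\chi\Big(\frac{\bar d_i-\tau}{1-\tau}\Big)\le4\,\mathrm{KL}(q_{\bar v}\|p_\theta)\le4B.
$$

Let $\pi_0$ be the probability of an accurate trial under $\nu_0$. The data-processing inequality gives

$$
4Bk\ge\bar\pi\log\frac{\bar\pi}{\pi_0}+(1-\bar\pi)\log\frac{1-\bar\pi}{1-\pi_0}\ge\frac12\log\frac1{\pi_0}-\log2.
$$

Hence $\pi_0\ge\frac14e^{-8Bk}$. At least one trial is therefore accurate with probability at least $1-\alpha$, which proves the first claim.

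**The total budget.** Run Algorithm 1 with the remaining $N'=N-N_1\ge N/2$ queries. This budget is admissible. By Theorem 2, with $C\ge1$, the error is at most

$$
V\Big(\frac{2CS^2}N\Big)^{(N-N_1)/4}\le V\Big(\frac{2CS^2}N\Big)^{N/4}N^{N_1/4}\le V\Big(\frac{2eCS^2}N\Big)^{N/4},
$$

where the last step uses $N_1\log N\le N$. $\blacksquare$
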